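\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bbm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\numberwithin{example}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbbm{1}}
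\DeclareMathOperator{\cone}{cone}

\title[Balanced families and higher-order coherence]{Balanced families and higher-order coherence in multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Confidence bounds for the number of true discoveries in a few sets of hypotheses can be extended to all sets by ``interpolation''. Tran, Leung and Hemerik (2026) showed that repeated interpolation may miss logical consequences of the initial bounds, but misses none if the incidence matrix of the sets is totally unimodular. We replace their sufficient condition by a necessary and sufficient one: interpolation is lossless for all bounds on a family of sets exactly when the incidence matrix is balanced. We then allow each step to combine $q$ bounds instead of two. For every $q$, we characterize the overlap patterns for which the loss stays bounded as the number of hypotheses grows, and we show that for all other patterns it can grow linearly. We also determine the exact worst-case loss for every $q$. In particular, no rule that combines a fixed number of bounds at a time always leads to a ``perfectly coherent'' procedure.
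\end{abstract}

\maketitle

\section{Introduction}

A multiple testing procedure has a \emph{true discovery guarantee} (TDG) if it gives a lower confidence bound $d(\cS)$ for the number of false hypotheses in each set $\cS$, simultaneously over all sets \citep{Genovese2006,Goeman2011,Goeman2021}. Many such procedures are built in two stages. Bounds are first computed from the data on a limited family of sets, known as a reference family or a family of focus sets \citep{Blanchard2020,Xu2024}. They are then carried over to the other sets by logical reasoning.

A standard tool for the second stage is \emph{interpolation}, which combines two bounds at a time. \citet{Goeman2021} call a procedure \emph{coherent} when interpolation leaves it unchanged. Recently, \citet{Tran2026} and \citet{Perier2026} observed that the bounds of a coherent procedure can still imply stronger bounds. Procedures without this defect are called \emph{perfectly coherent} in the first paper and \emph{strongly coherent} in the second. Both papers identify them with the closed testing procedures; see also \citet{Clerico2026}.

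It is therefore important to know when repeated interpolation ends in a perfectly coherent procedure. This happens for nested families \citep{Blanchard2020} and for forest-structured families \citep{Durand2020}. The most general result that we know of is Theorem~3 of \citet{Tran2026}, which covers every family with a totally unimodular incidence matrix. It has no converse, and it does not quantify what is lost for other families.

Our main message is that the question has an exact answer, also for rules stronger than interpolation. Interpolation is lossless for all bounds on a family if and only if its incidence matrix is \emph{balanced}, a strictly weaker condition than total unimodularity (Section~\ref{sec:balanced}). Since \citet{Tran2026} attribute the failure of interpolation to its use of only two bounds per step, we next study the strongest rule that uses $q$ bounds per step (Section~\ref{sec:higher}). For each $q$ we prove a dichotomy: depending on an explicit condition on the overlap pattern, the worst-case loss is either smaller than the number of sets or linear in their size (Section~\ref{sec:dichotomy}). We also find the exact worst case over all procedures (Section~\ref{sec:worst}). The Discussion (Section~\ref{sec:discussion}) describes what these results mean for meta-analysis.

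\section{Interpolation and maximization}\label{sec:setup}

We follow the notation of \citet{Tran2026}. Let $\cI$ index $m$ hypotheses, and let $\cI_1\subseteq\cI$ index the false ones. A \emph{bound function} is a map $d:2^{\cI}\to\mathbb{Z}$ with $0\le d(\cS)\le|\cS|$ for all $\cS$. A TDG procedure is a data-dependent bound function such that, under every distribution in the model, the event
\begin{equation*}
 d(\cS)\le|\cS\cap\cI_1|\quad\text{for all }\cS\subseteq\cI
\end{equation*}
has probability at least $1-\alpha$.

The \emph{interpolation} of a bound function $d$ is the bound function
\begin{equation*}
 \bar d(\cS)=\max_{\cU\subseteq\cI}\{d(\cU)-|\cU\setminus\cS|+d(\cS\setminus\cU)\},
\end{equation*}
and $d$ is \emph{coherent} if $\bar d=d$. We have $\bar d\ge d$, and the map $d\mapsto\bar d$ preserves pointwise order. Repeated interpolation therefore stops at the smallest coherent bound function that dominates $d$, which we denote by $\check d$.

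The \emph{maximization} of $d$, which is the optimal bound of \citet{Blanchard2020} written for true discoveries, is
\begin{equation*}
 \tilde d(\cS)=\min_{\cJ\in\cA}|\cJ\cap\cS|,
 \quad\text{where}\quad
 \cA=\{\cJ\subseteq\cI:|\cJ\cap\cU|\ge d(\cU)\text{ for all }\cU\subseteq\cI\}.
\end{equation*}
We say that $d$ is \emph{perfectly coherent} if $\tilde d=d$. The collection $\cA$ contains $\cI$ and is closed under taking supersets, and
\begin{equation}\label{eq:lipschitz}
 \tilde d(\cS)\le\tilde d(\cT)+|\cS\setminus\cT|\quad\text{for all }\cS,\cT\subseteq\cI.
\end{equation}
By Lemma~1 and Proposition~2 of \citet{Tran2026}, $\tilde d$ is perfectly coherent, dominates $\check d$, and inherits the guarantee of $d$. We call $\tilde d(\cS)-\check d(\cS)$ the \emph{loss} of interpolation at $\cS$.

These operations act on each realization of a procedure separately, so we state our results for bound functions. Positive results then apply to TDG procedures realization by realization. Negative results apply too. Indeed, given any bound function $d$ and valid $p$-values $(p_i)_{i\in\cI}$, the product $\ind\{\max_ip_i\le\alpha\}\,d$ is a TDG procedure: it cannot err if all hypotheses are false, and otherwise it vanishes with probability at least $1-\alpha$.

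\section{Balanced families}\label{sec:balanced}

We first determine the families on which interpolation has no loss. The proofs for this section are in Appendix~\ref{app:balanced}.

Let $\cF=\{\cR_1,\dots,\cR_n\}$ be a family of $n\ge1$ nonempty subsets of $\cI$. Its \emph{incidence matrix} has entries $\bM_{ki}=\ind\{i\in\cR_k\}$, and $\bM_{\cS}$ consists of the columns indexed by $\cS$. An \emph{atom} is a maximal set of hypotheses whose columns are identical, that is, a nonempty cell of the Venn diagram of $\cF$. The \emph{support family} of $d$ is $\cF(d)=\{\cR:d(\cR)>0\}$, and $d$ is \emph{supported on} $\cF$ if $\cF(d)\subseteq\cF$.

\begin{lemma}\label{lem:cover}
Let $d$ be supported on $\cF$, and put $\zeta_k=|\cR_k|-d(\cR_k)$. Then, for all $\cS\subseteq\cI$,
\begin{equation}\label{eq:cover}
 |\cS|-\check d(\cS)=\min_{K\subseteq\{1,\dots,n\}}\Big\{\sum_{k\in K}\zeta_k+\Big|\cS\setminus\bigcup_{k\in K}\cR_k\Big|\Big\}.
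\end{equation}
\end{lemma}

The right-hand side is the false discovery bound of \citet{Durand2020}, in the form given by \citet[Lemma~2.1]{Perier2026}. The inequality ``$\ge$'' is in Proposition~2.6 of the latter paper. Because equality holds, the theorem below also settles when that bound is optimal.

An \emph{odd cycle} consists of an odd number $\ell\ge3$ of distinct hypotheses $i_1,\dots,i_\ell$ and sets $\cR_{k_1},\dots,\cR_{k_\ell}\in\cF$ such that, with $i_{\ell+1}=i_1$,
\begin{equation*}
 \cR_{k_j}\cap\{i_1,\dots,i_\ell\}=\{i_j,i_{j+1}\}\quad\text{for }j=1,\dots,\ell.
\end{equation*}
A $0/1$ matrix is \emph{balanced} if it contains no odd cycle. Equivalently, no square submatrix of odd order has exactly two ones in each row and column \citep{Berge1972}.

\begin{theorem}\label{thm:balanced}
We have $\check d=\tilde d$ for every bound function $d$ supported on $\cF$ if and only if $\bM$ is balanced. More precisely:
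\begin{enumerate}[(i)]
\item If $\bM_{\cS}$ is balanced, then $\check d(\cS)=\tilde d(\cS)$ for every $d$ supported on $\cF$.
\item If $\bM$ is not balanced and every atom has at least $N\ge1$ elements, then $\tilde d(\cS)-\check d(\cS)\ge N/2$ for some $d$ supported on $\cF$ and some $\cS$.
\item Let $\cQ=\{i:\{i\}\in\cF\}$. We have $\check d=\tilde d$ for every $d$ with $\cF(d)=\cF$ if and only if $\bM_{\cI\setminus\cQ}$ is balanced.
\end{enumerate}
\end{theorem}

The submatrix formed by an odd cycle has determinant $\pm2$, so totally unimodular matrices are balanced. Part~(i) thus contains Theorem~3 of \citet{Tran2026}. Part~(ii) shows that the loss on other families is more than a rounding effect. Part~(iii) gives the weakest possible sufficient condition in terms of the support family.

Like the proof of \citet{Tran2026}, our proof of part~(i) uses integer solutions of a pair of dual linear programs. We obtain these from a theorem of \citet{Fulkerson1974}. When $d$ takes only the values $0$ and $1$, the stated equivalence amounts to the hypergraph version of K\H{o}nig's theorem due to \citet{BergeLasVergnas1970}.

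\begin{example}\label{ex:star}
Let $\cI=\{1,\dots,m\}$ with $m\ge4$, and let $\cF$ consist of $\{1,2\},\dots,\{1,m\}$ and $\cI$. Subtracting the first $m-1$ rows of $\bM$ from the last shows that $|\det\bM|=m-2$, so $\bM$ is not totally unimodular. However, $\cI$ cannot take part in an odd cycle, and the remaining sets are the edges of a tree. Hence $\bM$ is balanced. For the same reason, a bound on the total number of false hypotheses can be added to any balanced family without causing a loss.
\end{example}

\subsection{Can the values of the bounds be taken into account?}

Balancedness can be tested in polynomial time \citep{Conforti1999,Zambelli2005}. When it holds, the proof of Theorem~\ref{thm:balanced} shows that $\tilde d(\cS)$ can be computed from a single linear program. On an unbalanced family, particular values of the bounds may still give $\check d=\tilde d$. Unless $\mathrm{P}=\mathrm{NP}$, however, no polynomial-time criterion recognizes all such cases.

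\begin{proposition}\label{prop:hard}
Let $d$ take values in $\{0,1\}$ and be specified by listing $\cF(d)$. Deciding whether $\check d=\tilde d$ is coNP-hard.
\end{proposition}

\section{Higher-order coherence}\label{sec:higher}

One may hope to handle unbalanced families by combining more bounds in each step. For an integer $q\ge2$, define \emph{interpolation of order $q$} by
\begin{equation*}
 \bar d_q(\cS)=\max_{\cU_1,\dots,\cU_q\subseteq\cI}\ \min_{\cJ\subseteq\cI}\big\{|\cJ\cap\cS|:|\cJ\cap\cU_j|\ge d(\cU_j)\text{ for }j=1,\dots,q\big\}.
\end{equation*}
This is the best bound for $\cS$ that follows logically from at most $q$ of the current bounds. We call $d$ \emph{$q$-coherent} if $\bar d_q=d$. Equivalently, for all $\cS,\cU_1,\dots,\cU_q\subseteq\cI$ there is a set $\cJ\subseteq\cI$ with
\begin{equation}\label{eq:qcoherent}
 |\cJ\cap\cS|\le d(\cS)\quad\text{and}\quad|\cJ\cap\cU_j|\ge d(\cU_j)\quad\text{for }j=1,\dots,q.
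\end{equation}
Again $\bar d_q\ge d$ and the operation preserves order. Repeating it therefore yields the smallest $q$-coherent bound function that dominates $d$, denoted by $\check d_q$. No valid logical rule that uses $q$ bounds per step can go beyond $\check d_q$, however often it is applied.

\begin{lemma}\label{lem:chain}
Every bound function satisfies $\check d=\check d_2\le\check d_3\le\dots\le\tilde d$.
\end{lemma}

In particular, $\check d_q$ is a TDG procedure whenever $d$ is one. Lemma~\ref{lem:chain} and the results of the next subsection are proved in Appendix~\ref{app:dichotomy}.

\subsection{For which families is a given order enough?}\label{sec:dichotomy}

The \emph{overlap matrix} of $\cF$ is obtained from $\bM$ by keeping one column for each atom. It records how the sets overlap, but not how large they are. Let $\bB$ be a $0/1$ matrix with column set $A$, and let $\sigma\in\{-1,0,1\}^A$. Write $\one_P$ for the indicator vector of $P\subseteq A$, and put $\one=\one_A$. A $0/1$ vector is \emph{proper} if it differs from $\one$. Let $\cone(\bB,\sigma)$ be the set of nonnegative linear combinations of the rows of $\bB$ and the vectors $\sigma_a\one_{\{a\}}$, $a\in A$.

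We call $\cF$ \emph{$q$-balanced} if the following holds.
\begin{quote}
Whenever $\bB$ is a submatrix of the overlap matrix with proper rows and $\one\in\cone(\bB,\sigma)$, there is a matrix $\bB'$ with at most $q$ rows, each a proper $0/1$ vector in $\cone(\bB,\sigma)$, such that $\one\in\cone(\bB',\sigma)$.
\end{quote}
Intuitively, the rows of $\bB$ stand for reported bounds. The signs $\sigma_a=1$ and $\sigma_a=-1$ stand for the trivial lower and upper bounds on the number of false hypotheses in atom $a$. If a weighted sum of these gives a bound for the union of the atoms, the condition asks that the same bound be reachable through at most $q$ bounds for smaller sets. It is a finite condition on the overlap matrix alone.

\begin{theorem}\label{thm:dichotomy}
Let $q\ge2$, and let $\cF$ consist of $n$ sets.
\begin{enumerate}[(i)]
\item If $\cF$ is $q$-balanced, then every $d$ supported on $\cF$ satisfies
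\begin{equation*}
 \tilde d(\cS)-\check d_q(\cS)\le n-1\quad\text{for all }\cS\subseteq\cI.
\end{equation*}
\item Otherwise there is a constant $c>0$, depending only on $q$ and the overlap matrix, with the following property. If every atom has at least $N\ge1/c$ elements, then there are $d$ supported on $\cF$ and $\cS\subseteq\cI$ with
\begin{equation*}
 \tilde d(\cS)-\check d_q(\cS)\ge c\max\{N,|\cS|\}.
\end{equation*}
\end{enumerate}
\end{theorem}

For a fixed overlap pattern, the resulting bounds on the false discovery proportion thus behave in one of two ways. In case~(i) they are within $(n-1)/|\cS|$ of the optimal ones, so the difference vanishes on large sets. In case~(ii) the difference can be at least $c$, however large the atoms are. The next result connects Theorem~\ref{thm:dichotomy} with Theorem~\ref{thm:balanced} and gives families of both kinds.

\begin{proposition}\label{prop:examples}
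Let $q\ge2$.
\begin{enumerate}[(i)]
\item A family is $2$-balanced if and only if its incidence matrix is balanced.
\item Suppose that $\cF$ is the union of $q$ subfamilies, each consisting of pairwise disjoint sets, and that no hypothesis lies in more than two sets. Then $\cF$ is $q$-balanced.
\item Some family is $(q+1)$-balanced but not $q$-balanced.
\item Let $r>2^q$ be prime, and partition $\cI$ into nonempty sets $\cE_1,\dots,\cE_{2r-1}$. The family consisting of $\cE_k\cup\cE_{k+1}$ for $k=1,\dots,2r-2$ and of $\cE_1\cup\cE_3\cup\dots\cup\cE_{2r-1}$ is not $q$-balanced.
\end{enumerate}
\end{proposition}

Without its last set, the family in part~(iv) is a sequence of sliding windows and is balanced. A single additional set can therefore raise the required order from two to an arbitrarily large number.

\subsection{No fixed order is enough for all procedures}\label{sec:worst}

We now drop all assumptions on the overlap pattern and find exactly how much of $\tilde d$ is certain to be recovered. The proof is in Appendix~\ref{app:worst}.

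\begin{theorem}\label{thm:worst}
Let $q\ge2$ and $0\le v<m$ be integers, and put $h=\lceil(v+1)/(q-1)\rceil$. Let $d$ be a bound function and $\cS\subseteq\cI$. Suppose that $|\cS|-\tilde d(\cS)\le v$, or that $|\cR|-d(\cR)\le v$ for all $\cR\in\cF(d)$. Then
\begin{equation}\label{eq:worst}
 \check d_q(\cS)\ge\big\lceil\tilde d(\cS)/h\big\rceil.
\end{equation}
The bound function $d(\cR)=\ind\{|\cR|=v+1\}$ has $\tilde d(\cS)=(|\cS|-v)_+$. It satisfies both assumptions and gives equality in \eqref{eq:worst} for every $\cS$ and every $q$.
\end{theorem}

Here $x_+=\max\{x,0\}$. For $m=3$ and $v=1$, the extremal function is that of Example~3.1 in \citet{Tran2026}.

If no reported bound allows more than $v$ false discoveries, then Theorem~\ref{thm:worst} shows that order $v+2$ gives perfect coherence, whatever the support. When $m\ge v+2$, no smaller order has this property. The loss at lower orders can be almost total. For $m=10\,000$ and $v=99$, the extremal function has
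\begin{equation*}
 \tilde d(\cI)=9901,\qquad\check d_5(\cI)=397,\qquad\check d(\cI)=100.
\end{equation*}
More generally, let $m\to\infty$ with $q=o(m)$, and take $v=\lfloor\sqrt{qm}\rfloor$. Then the bound on the false discovery proportion in $\cI$ tends to $0$ under maximization, but tends to $1$ under repeated interpolation of order $q$.

\section{Discussion}\label{sec:discussion}

\citet{Tran2026} propose maximization as a way to pool the bounds of several studies, after making them simultaneous by a union bound. Our results indicate when pooling in small steps would do as well.

Suppose that each study reports bounds on disjoint groups of hypotheses, with its own choice of groups. With two studies, consecutive sets of a cycle come from different studies, so there is no odd cycle and interpolation is lossless. With $q$ studies, of which at most two cover any one hypothesis, order $q$ loses fewer discoveries than there are groups, by Proposition~\ref{prop:examples}(ii). The restriction on coverage cannot be dropped. The family in Proposition~\ref{prop:examples}(iv) can arise from only three studies: one reports the windows with odd $k$, one reports those with even $k$, and one reports the last set. Hence, for every $q$, there is a meta-analysis of three studies in which order $q$ incurs a loss proportional to the size of the groups.

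For $q=2$, the constant $n-1$ in Theorem~\ref{thm:dichotomy}(i) can be replaced by zero, and $q$-balancedness can be tested in polynomial time. We have not determined whether either statement holds for $q\ge3$.

\appendix

\section{Results and proofs relating to Theorem~\ref{thm:balanced} and Proposition~\ref{prop:hard}}\label{app:balanced}

\subsection{Proof of Lemma~\ref{lem:cover}}
Substitution in the definition of interpolation shows that a bound function of the form $|\cS|-V(\cS)$ is coherent if and only if
\begin{equation}\label{eq:subadd}
 V(\cS)\le V(\cU)+V(\cS\setminus\cU)\quad\text{for all }\cS,\cU\subseteq\cI.
\end{equation}
Let $V_0(\cS)$ be the right-hand side of \eqref{eq:cover}. The choices $K=\varnothing$ and $K=\{k\}$ show that $|\cS|-V_0(\cS)$ is a bound function that dominates $d$. Taking the union of optimal index sets for $\cU$ and for $\cS\setminus\cU$ shows that $V_0$ satisfies \eqref{eq:subadd}. By minimality of $\check d$, we obtain $\check d(\cS)\le|\cS|-V_0(\cS)$.

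Conversely, $V(\cS)=|\cS|-\check d(\cS)$ satisfies \eqref{eq:subadd} and $V(\cR_k)\le\zeta_k$. Hence $V(\cT)\le\zeta_k+V(\cT\setminus\cR_k)$ for every $\cT$. Apply this for each $k\in K$ in turn, and bound $V$ on the remaining set by its size. This gives $V(\cS)\le V_0(\cS)$.\qed

\subsection{Proof of Theorem~\ref{thm:balanced}}
We use the following result of \citet{Fulkerson1974}; see also the survey of \citet{Conforti2006}. If $\bB$ is a balanced $0/1$ matrix without zero columns and $b$ is a nonnegative integer vector, then both optima in
\begin{equation}\label{eq:FHO}
 \max\{\one^\top x:\bB x\le b,\ x\ge0\}=\min\{b^\top y:\bB^\top y\ge\one,\ y\ge0\}
\end{equation}
are attained by integer vectors.

\emph{Part (i).} We may assume $\cS\neq\varnothing$. Form $\bB$ by placing an identity matrix below $\bM_{\cS}$. A row with a single one cannot belong to an odd cycle, so $\bB$ is balanced. Take $b=(\zeta_1,\dots,\zeta_n,1,\dots,1)^\top$.

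The feasible integer vectors on the left of \eqref{eq:FHO} are the indicators of the sets $\cU\subseteq\cS$ with $\cI\setminus\cU\in\cA$. Since $\cA$ is closed under supersets, the maximum is $|\cS|-\tilde d(\cS)$. On the right, an optimal integer vector may be taken to have entries $0$ and $1$. It then describes a cheapest cover of $\cS$ by sets $\cR_k$, of cost $\zeta_k$, and singletons, of cost $1$. By Lemma~\ref{lem:cover}, the minimum is $|\cS|-\check d(\cS)$.

\emph{Part (ii).} Take an odd cycle of length $\ell$. Its hypotheses lie in distinct atoms. Let $\cS$ consist of $N$ elements from each of these atoms. Put $d(\cR)=|\cR|-N$ on the $\ell$ sets of the cycle, and $d=0$ elsewhere.

Each $\cJ\in\cA$ omits at most $N$ elements of each cycle set, and each element of $\cS$ lies in exactly two cycle sets. Hence $|\cS|-\tilde d(\cS)\le\ell N/2$. On the other hand, $s$ cycle sets cover at most $2sN$ elements of $\cS$. Lemma~\ref{lem:cover}, applied to the family of cycle sets, gives
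\begin{equation*}
 |\cS|-\check d(\cS)\ge\min_{s=0,\dots,\ell}\{sN+(\ell-2s)_+N\}=(\ell+1)N/2.
\end{equation*}
This proves (ii). Part (i), together with part (ii) for $N=1$, gives the stated equivalence.

\emph{Part (iii).} Suppose that $\bM_{\cI\setminus\cQ}$ is balanced and $\cF(d)=\cF$. For $i\in\cT\cap\cQ$, coherence gives $\check d(\cT)\ge1+\check d(\cT\setminus\{i\})$. Together with \eqref{eq:lipschitz} and part~(i), this yields
\begin{equation*}
 \tilde d(\cS)\le\tilde d(\cS\setminus\cQ)+|\cS\cap\cQ|=\check d(\cS\setminus\cQ)+|\cS\cap\cQ|\le\check d(\cS)\le\tilde d(\cS).
\end{equation*}

Conversely, suppose that $\cS=\{i_1,\dots,i_\ell\}\subseteq\cI\setminus\cQ$ is the set of hypotheses of an odd cycle. Put $d(\cR)=|\cR|-1$ on the cycle sets, $d=1$ on the other members of $\cF$, and $d=0$ elsewhere. Then $\cF(d)=\cF$, and $|\cS|-\tilde d(\cS)\le\ell/2$ as in part~(ii). Moreover, $\zeta_k\ge|\cR_k\cap\cS|/2$ for every $k$. For cycle sets both sides are $1$, for singletons both are $0$, and for the other sets $\zeta_k=|\cR_k|-1\ge|\cR_k|/2$. Lemma~\ref{lem:cover} now gives $|\cS|-\check d(\cS)\ge\ell/2$. As $\ell/2$ is not an integer, $\check d(\cS)<\tilde d(\cS)$.\qed

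\subsection{Proof of Proposition~\ref{prop:hard}}
Let $d$ take values in $\{0,1\}$. Then $\tilde d(\cS)$ is the smallest size of a set that meets every support set contained in $\cS$. Let $\pi(\cS)$ be the largest number of pairwise disjoint support sets contained in $\cS$. This function dominates $d$, and it is coherent because
\begin{equation*}
 \pi(\cU)-|\cU\setminus\cS|+\pi(\cS\setminus\cU)\le\pi(\cU\cap\cS)+\pi(\cS\setminus\cU)\le\pi(\cS).
\end{equation*}
Thus $\check d\le\pi$. Also, $\check d(\cS)\ge1+\check d(\cS\setminus\cR)$ for each support set $\cR\subseteq\cS$, so $\check d=\pi$.

We reduce from satisfiability. Take a formula in conjunctive normal form with a nonempty set $\cC$ of clauses. After adding a clause that consists of one new variable, we may assume that no literal occurs in every clause. Let $\cI$ consist of the clauses, both literals of every variable, and one further element $*$. Let the support sets be
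\begin{itemize}
\item the set $\cC$;
\item the set $\{*,x,\neg x\}$, for each variable $x$;
\item the set $\cR_l=\{*,l\}\cup\{C\in\cC:l\notin C\}$, for each literal $l$.
\end{itemize}
Every support set contains $*$ or equals $\cC$, so $\tilde d\le2$. Hence $\check d(\cS)<\tilde d(\cS)$ if and only if $\cS$ contains at least one support set, and the support sets it contains intersect pairwise but have no common element.

Such an $\cS$ contains $\cC$, since otherwise $*$ would be a common element. It contains a second support set, and therefore $*$. It cannot contain both $x$ and $\neg x$, because $\{*,x,\neg x\}$ is disjoint from $\cC$. The support sets in $\cS$ are thus $\cC$ and the sets $\cR_l$ with $l\in\cS$. Since no clause belongs to all of them, each clause contains a literal from $\cS$. So the formula is satisfiable.

Conversely, let $\cS$ consist of $\cC$, $*$, and the true literals of a satisfying assignment. The sets $\cR_l$ meet each other in $*$, and each meets $\cC$ by our assumption. No clause lies in all $\cR_l$ with $l\in\cS$. Hence $\check d(\cS)<\tilde d(\cS)$. We conclude that $\check d=\tilde d$ exactly when the formula is unsatisfiable.\qed

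\section{Results and proofs relating to Theorem~\ref{thm:dichotomy} and Proposition~\ref{prop:examples}}\label{app:dichotomy}

For a vector $x$ and a set $P$ of its coordinates, we write $x(P)=\sum_{a\in P}x_a$. Condition \eqref{eq:qcoherent} may be used with fewer than $q$ sets $\cU_j$, by taking the others to be empty.

\subsection{Proof of Lemma~\ref{lem:chain}}
Any $\cJ\in\cA$ that attains $\tilde d(\cS)$ satisfies \eqref{eq:qcoherent} for $\tilde d$. So $\tilde d$ is $q$-coherent for all $q$. Also, $(q+1)$-coherence implies $q$-coherence. The inequalities follow from the minimality of $\check d_q$.

It remains to show that $2$-coherence is the same as coherence. If $d$ is $2$-coherent, apply \eqref{eq:qcoherent} with $\cU_1=\cU$ and $\cU_2=\cS\setminus\cU$ to get
\begin{equation*}
 d(\cS)\ge|\cJ\cap\cS|\ge d(\cU)-|\cU\setminus\cS|+d(\cS\setminus\cU).
\end{equation*}
Conversely, let $d$ be coherent and fix $\cS,\cU_1,\cU_2$. Let $e$ agree with $d$ on $\cU_1$ and $\cU_2$ and vanish elsewhere. An odd cycle needs at least three sets, so Theorem~\ref{thm:balanced} gives $\tilde e(\cS)=\check e(\cS)\le d(\cS)$. A set $\cJ$ that attains $\tilde e(\cS)$ then satisfies \eqref{eq:qcoherent}.\qed

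\subsection{Proof of Theorem~\ref{thm:dichotomy}(i)}
Consider the linear relaxation
\begin{equation*}
 \lambda(\cS)=\min\{x(\cS):x\in[0,1]^{\cI},\ x(\cR_k)\ge d(\cR_k)\text{ for }k=1,\dots,n\}.
\end{equation*}
An optimal vertex has at most $n$ coordinates strictly between $0$ and $1$. Rounding them up gives the indicator of a member of $\cA$, so $\tilde d(\cS)<\lambda(\cS)+n$. It therefore suffices to prove $\check d_q(\cS)\ge\lambda(\cS)$. We use induction on $|\cS|$, the case $\cS=\varnothing$ being trivial.

Let $\cE_a$, $a\in A$, be the nonempty intersections of $\cS$ with the atoms. For $P\subseteq A$ put $\cS_P=\bigcup_{a\in P}\cE_a$. Setting the coordinates outside $\cS$ to $1$ and summing those within each $\cE_a$, we see that $\lambda(\cS_P)$ is the minimum of $x(P)$ over the polytope
\begin{equation*}
 \Big\{x\in\mathbb{R}^A:0\le x_a\le|\cE_a|\text{ for all }a,\ \sum_{a:\,\cE_a\subseteq\cR_k}x_a\ge d(\cR_k)-|\cR_k\setminus\cS|\text{ for all }k\Big\}.
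\end{equation*}
Let $x^\star$ be a minimizer for $P=A$. Let $\bB$ be the submatrix of the overlap matrix with columns $A$ and with those rows $k$ whose constraints are tight at $x^\star$. Put $\sigma_a=1$ if $x^\star_a=0$, put $\sigma_a=-1$ if $x^\star_a=|\cE_a|$, and put $\sigma_a=0$ otherwise. By linear programming duality, $x^\star$ minimizes $b^\top x$ over the polytope if and only if $b\in\cone(\bB,\sigma)$. In particular, $\one\in\cone(\bB,\sigma)$.

If some row $k$ of $\bB$ equals $\one$, then $\lambda(\cS)=d(\cR_k)-|\cR_k\setminus\cS|\le\bar d(\cS)\le\check d_q(\cS)$. Otherwise, $q$-balancedness provides a matrix $\bB'$ with at most $q$ rows $\one_{P_j}\in\cone(\bB,\sigma)$, where $P_j\neq A$. By the duality statement and the induction hypothesis,
\begin{equation*}
 x^\star(P_j)=\lambda(\cS_{P_j})\le\check d_q(\cS_{P_j}).
\end{equation*}
Apply \eqref{eq:qcoherent} to $\check d_q$ with $\cU_j=\cS_{P_j}$, and put $x_a=|\cJ\cap\cE_a|$. Then $x(P_j)\ge x^\star(P_j)$ for all $j$, and $\sigma_a(x_a-x_a^\star)\ge0$ for all $a$. Thus $x-x^\star$ has a nonnegative inner product with every vector in $\cone(\bB',\sigma)$, which includes $\one$. Hence $\check d_q(\cS)\ge x(A)\ge x^\star(A)=\lambda(\cS)$.\qed

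\subsection{Proof of Theorem~\ref{thm:dichotomy}(ii)}
Fix a pair $(\bB,\sigma)$ that violates $q$-balancedness. Let $A$ be its column set, $p=|A|$ and $C=\cone(\bB,\sigma)$. We will construct $d$, together with a $q$-coherent function that dominates $d$ but falls well short of $\tilde d$ at one set.

\emph{Step 1: Consequences of the violation.} The following two statements hold.
\begin{enumerate}[(a)]
\item Some column has $\sigma_a\le0$, and every row of $\bB$ has a zero in such a column.
\item Some column $a_0$ has $\sigma_{a_0}\ge0$, and every nonzero row of $\bB$ has a one in a column with $\sigma_a\ge0$.
\end{enumerate}
If (a) failed, we could take $\bB'$ to have no rows, or to consist of the offending row. For (b), suppose that a nonzero row has all its ones in columns with $\sigma_a=-1$, and let $a$ be one of these columns. Then $\one_{\{a\}}\in C$ and $\one-\one_{\{a\}}\in C$. The row is nonzero and proper, so $p\ge2$ and both vectors are proper. They could thus serve as $\bB'$, a contradiction. Finally, (a) and $\one\in C$ imply that $\bB$ has a nonzero row, so $a_0$ exists.

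Consider any collection of at most $q$ sets $P\subsetneq A$ with $\one_P\in C$. Their indicators cannot serve as $\bB'$. By Farkas' lemma there is an integer vector $u$ with
\begin{equation}\label{eq:u}
 \sigma_au_a\ge0\text{ for all }a,\qquad u(P)\ge0\text{ for all $P$ in the collection},\qquad u(A)=-1.
\end{equation}
Here Farkas' lemma first gives $u(A)\le-1$, and we reach equality by increasing $u_{a_0}$. Likewise, for each $P$ with $\one_P\notin C$ there is an integer vector $u'$ with
\begin{equation}\label{eq:uprime}
 \sigma_au'_a\ge0\text{ for all }a,\qquad\bB u'\ge0,\qquad u'(P)\le-1.
\end{equation}
Fix these finitely many vectors, and let the integer $K\ge1$ bound their $\ell_1$-norms. Put $g_a=-1$ if $\sigma_a=-1$ and $g_a=p$ otherwise. By (b), we have $\bB g\ge0$ and $g(A)>0$.

\emph{Step 2: The bound function.} For a positive integer $L$, define
\begin{equation*}
 \nu=(1+q\,g(A))L,\qquad\Lambda=qpL+K^2\nu,\qquad H=(2q+1)\Lambda.
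\end{equation*}
Then $2H=\gamma L$, where $\gamma$ depends only on $q$ and the overlap matrix. Put $c=1/(2p\gamma)$, let $N\ge1/c$, and take $L=\lfloor N/\gamma\rfloor$. For each $a\in A$, choose a subset $\cE_a$ of the corresponding atom with $2H$ elements, and let $\cS=\bigcup_a\cE_a$. Since $L\ge N/(2\gamma)$ and $|\cS|=p\gamma L$, we have $L\ge c\max\{N,|\cS|\}$. It is thus enough to obtain a loss of $L$ at $\cS$.

Put $x^0_a=(1-\sigma_a)H$ and $t=x^0(A)$. By (a), $t\ge H\ge L$. Define
\begin{equation*}
 d(\cR_k)=(\bB x^0)_k+|\cR_k\setminus\cS|\quad\text{for each row $k$ of $\bB$},
\end{equation*}
and $d=0$ elsewhere. This is a bound function because $0\le x_a^0\le|\cE_a|$. If $\cJ\in\cA$, then the counts $x_a=|\cJ\cap\cE_a|$ satisfy $\bB(x-x^0)\ge0$ and $\sigma_a(x_a-x^0_a)\ge0$. As $\one\in C$, it follows that
\begin{equation}\label{eq:tlower}
 \tilde d(\cS)\ge t.
\end{equation}
In the other direction, let $\cT\subseteq\cS$, and let $z\in\{0,\dots,2H\}^A$ satisfy $\bB z\ge\bB x^0$. We obtain a member of $\cA$ by taking $\cI\setminus\cS$ together with $z_a$ elements of each $\cE_a$, using elements outside $\cT$ first. Therefore
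\begin{equation}\label{eq:tupper}
 \tilde d(\cT)\le\sum_{a\in A}\big(z_a-|\cE_a\setminus\cT|\big)_+.
\end{equation}

\emph{Step 3: A small set compatible with $q$ given bounds.} We claim that for all $\cT_1,\dots,\cT_q\subseteq\cS$ there is a set $\cJ\subseteq\cS$ with
\begin{equation}\label{eq:claim}
 |\cJ|=t-L\quad\text{and}\quad|\cJ\cap\cT_j|\ge\min\{\tilde d(\cT_j),\,t-L\}\quad\text{for }j=1,\dots,q.
\end{equation}

Put $x^1=x^0+qLg$, so that $\bB x^1\ge\bB x^0$. Call an integer vector $z$ \emph{near} if $\sigma_a(z_a-x^1_a)\ge0$ and $|z_a-x^1_a|\le K^2\nu$ for all $a$. Checking the three values of $\sigma_a$ shows that a near vector satisfies
\begin{equation}\label{eq:near}
 |z_a-x^0_a|\le\Lambda\quad\text{and}\quad0\le z_a\le2H-qL\quad\text{for all }a.
\end{equation}
Write $w_{ja}=|\cE_a\setminus\cT_j|$, and associate with $\cT_j$ the set of columns
\begin{equation*}
 P_j=\{a:\sigma_a=1,\ w_{ja}\le\Lambda\}\cup\{a:\sigma_a\le0,\ w_{ja}\le x^0_a-\Lambda\}.
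\end{equation*}
Let $u$ be the vector \eqref{eq:u} for the collection of those $P_j\ne A$ with $\one_{P_j}\in C$. The vector $x=x^1+\nu u$ is near, and $x(A)=t+qL\,g(A)-\nu=t-L$.

Let $\cW_j=\bigcup_{a:\sigma_a\le0}(\cE_a\setminus\cT_j)$, and choose $\cD_j\subseteq\cW_j$ with $\min\{L,|\cW_j|\}$ elements. The union $\cD$ of the sets $\cD_j$ has at most $qL$ elements. We form $\cJ$ by selecting $x_a$ elements of each $\cE_a$ as follows.
\begin{itemize}
\item If $\sigma_a=1$, select elements that lie in every $\cT_j$ with $a\in P_j$. There are at least $2H-q\Lambda\ge\Lambda\ge x_a$ such elements.
\item If $\sigma_a\le0$, select elements of $\cE_a\setminus\cD$ so that, for each $j$, at least $\min\{2\Lambda,|(\cE_a\cap\cT_j)\setminus\cD|\}$ of them lie in $\cT_j$. This is possible because \eqref{eq:near} gives $2q\Lambda=H-\Lambda\le x_a\le|\cE_a\setminus\cD|$.
\end{itemize}
Then $|\cJ|=t-L$. For every near $z$ and all $j$ and $a$, we have
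\begin{equation}\label{eq:atomwise}
 |\cJ\cap\cE_a\cap\cT_j|\ge(z_a-w_{ja})_++\ind\{a\in P_j\}(x_a-z_a).
\end{equation}
To verify this, we use \eqref{eq:near} in four cases.
\begin{itemize}
\item If $\sigma_a=1$ and $a\in P_j$, the left side is $x_a$ and the right side is at most $x_a$.
\item If $\sigma_a=1$ and $a\notin P_j$, then $z_a\le\Lambda<w_{ja}$, so the right side is $0$.
\item If $\sigma_a\le0$ and $a\in P_j$, then $z_a\ge w_{ja}$, so the right side is $x_a-w_{ja}$. At most $w_{ja}$ of the selected elements lie outside $\cT_j$.
\item If $\sigma_a\le0$ and $a\notin P_j$, then $z_a-w_{ja}<2\Lambda$ and $z_a-w_{ja}\le2H-qL-w_{ja}\le|(\cE_a\cap\cT_j)\setminus\cD|$. The selection rule gives the inequality.
\end{itemize}
Summing \eqref{eq:atomwise} over $a$ and using \eqref{eq:tupper}, we find that
\begin{equation}\label{eq:summed}
 |\cJ\cap\cT_j|\ge\tilde d(\cT_j)+x(P_j)-z(P_j)\quad\text{for all near $z$ with $\bB z\ge\bB x^0$.}
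\end{equation}

We can now check \eqref{eq:claim} for each $j$. If $P_j\ne A$ and $\one_{P_j}\in C$, use \eqref{eq:summed} with $z=x^1$, for which $x(P_j)-z(P_j)=\nu u(P_j)\ge0$. If $\one_{P_j}\notin C$, take $u'$ from \eqref{eq:uprime} and use \eqref{eq:summed} with $z=x^1+K\nu u'$. This vector is near, satisfies $\bB z\ge\bB x^0$, and gives
\begin{equation*}
 x(P_j)-z(P_j)=\nu u(P_j)-K\nu u'(P_j)\ge-K\nu+K\nu=0.
\end{equation*}
In both cases $|\cJ\cap\cT_j|\ge\tilde d(\cT_j)$. In the remaining case $P_j=A$, the selection rules give $\cJ\setminus\cT_j\subseteq\cW_j\setminus\cD_j$. Hence
\begin{equation*}
 |\cJ\cap\cT_j|\ge t-L-(|\cW_j|-L)_+=\min\{t-L,\ t-|\cW_j|\}.
\end{equation*}
Moreover, $w_{ja}\le x_a^0$ whenever $\sigma_a\le0$, so \eqref{eq:tupper} with $z=x^0$ gives $\tilde d(\cT_j)\le t-|\cW_j|$. This proves \eqref{eq:claim}.

\emph{Step 4: A $q$-coherent function above $d$.} Define the bound function
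\begin{equation*}
 e(\cU)=\min\{\tilde d(\cU),\ t-L+|\cU\setminus\cS|\}\quad\text{for }\cU\subseteq\cI.
\end{equation*}
By (a), each row $k$ of $\bB$ has $(\bB x^0)_k\le t-H\le t-L$, so $e\ge d$.

To show that $e$ is $q$-coherent, fix a target set $\cU$ and sets $\cU_1,\dots,\cU_q$. If $e(\cU)=\tilde d(\cU)$, then a member of $\cA$ that attains $\tilde d(\cU)$ satisfies \eqref{eq:qcoherent}, since $e\le\tilde d$. Otherwise, apply \eqref{eq:claim} with $\cT_j=\cU_j\cap\cS$, and put $\cJ'=\cJ\cup(\cI\setminus\cS)$. Then $|\cJ'\cap\cU|\le t-L+|\cU\setminus\cS|=e(\cU)$, and by \eqref{eq:lipschitz},
\begin{equation*}
 |\cJ'\cap\cU_j|\ge\min\{\tilde d(\cT_j),\,t-L\}+|\cU_j\setminus\cS|\ge e(\cU_j).
\end{equation*}
So $e$ is $q$-coherent, and $\check d_q(\cS)\le e(\cS)\le t-L$. Together with \eqref{eq:tlower}, this completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:examples}}
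\emph{Part (i).} Both properties depend only on the overlap matrix. Fix this matrix and let the sizes of the atoms grow. By Theorem~\ref{thm:balanced}, the largest possible loss of $\check d$ stays bounded if and only if the matrix is balanced. By Theorem~\ref{thm:dichotomy}, that of $\check d_2$ stays bounded if and only if the family is $2$-balanced. These losses are equal by Lemma~\ref{lem:chain}.

\emph{Part (ii).} Let $\bB$ have proper rows, and let $\one\in\cone(\bB,\sigma)$. This means that there are row weights $y\ge0$ with $(\bB^\top y)_a\le1$ whenever $\sigma_a\ge0$ and $(\bB^\top y)_a\ge1$ whenever $\sigma_a\le0$. Replace each weight below $1/2$ by $0$ and each weight above $1/2$ by $1$. The inequalities are preserved, because each column has at most two ones.

If a nonzero row $b$ now has weight $1$, then $b$ and $\one-b$ are proper and lie in the cone, so they can serve as $\bB'$. Otherwise, assign each row to one of the $q$ subfamilies containing it, and let $b_j$ be the sum of the rows of weight $1/2$ assigned to the $j$th. These are $0/1$ vectors in the cone, and $\bB^\top y=(b_1+\dots+b_q)/2$. If all are proper, they form $\bB'$. If some $b_j=\one$, take one of its nonzero summands $b$ and again use $b$ and $\one-b$.

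\emph{Part (iii).} Take $q+1$ sets and, for each pair of them, one hypothesis that lies in exactly that pair. This family is $(q+1)$-balanced by part~(ii). Let $\bB$ be its incidence matrix and $\sigma=0$. The entries of $\bB^\top y$ are the sums $y_k+y_l$ with $k<l$. If $y\ge0$ and $\bB^\top y$ is a proper $0/1$ vector, then some weight is zero. All weights then lie in $\{0,1\}$, and at most one is nonzero. So the only nonzero proper $0/1$ vectors in the cone are the rows. But $\bB^\top y=\one$ holds exactly when all $q+1$ weights are $1/2$, so $q$ rows do not suffice.

\emph{Part (iv).} Let $\bB$ be the whole overlap matrix and $\sigma=0$. Give weight $y_k\ge0$ to $\cE_k\cup\cE_{k+1}$ and weight $\theta\ge0$ to the last set, and put $y_0=y_{2r-1}=0$. The weighted sum $b$ of the rows has entries $b_a=y_{a-1}+y_a+\theta\ind\{a\text{ is odd}\}$. Hence
\begin{equation}\label{eq:alternating}
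 \sum_{a=1}^k(-1)^{a+1}b_a=\lceil k/2\rceil\theta+(-1)^{k+1}y_k\quad\text{for }k=1,\dots,2r-1.
\end{equation}
The case $k=2r-1$ determines $r\theta$, so $b$ determines all the weights. The vector $b=\one$ lies in the cone, with $\theta=1/r$, $y_{2j}=j/r$ and $y_{2j-1}=1-j/r$ for $j=1,\dots,r-1$. These weights take $r-1\ge2^q$ distinct positive values.

Now let $b$ be a proper $0/1$ vector in the cone. Then $r\theta$ is an integer. Let $a$ be the first index with $b_a=0$. If $a$ is odd, then $\theta=0$. If $a=2j$, then $y_{2j-1}=0$, and \eqref{eq:alternating} with $k=2j-1$ gives $j\theta=1$. Then $j<r$ divides the prime $r$, so $\theta=1$. In either case, \eqref{eq:alternating} shows that all weights are integers, and hence lie in $\{0,1\}$. A nonnegative combination of $q$ such weight vectors takes at most $2^q-1$ distinct positive values. It therefore cannot equal the weight vector of $\one$.\qed

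\section{Results and proofs relating to Theorem~\ref{thm:worst}}\label{app:worst}

\subsection{A technical result for proving Theorem~\ref{thm:worst}}
The next lemma follows from the splitting theorem of \citet{Alon1987}; see also \citet{Goldberg2020}. For completeness we give the standard linear algebra argument.

\begin{lemma}\label{lem:split}
Let $\cW_1,\dots,\cW_q$ be subsets of a set with $s$ elements, and let $h\ge1$ be an integer. There is a subset $\cJ$ with $|\cJ|\ge(s-q(h-1))/h$ and $|\cJ\cap\cW_j|\le|\cW_j|/h$ for all $j$.
\end{lemma}

\begin{proof}
Consider the nonnegative $s\times h$ arrays $(x_{il})$ with $\sum_lx_{il}=1$ for all $i$ and $\sum_{i\in\cW_j}x_{il}=|\cW_j|/h$ for all $j$ and all $l\le h-1$. The last equation then also holds for $l=h$. These arrays form a polytope, which contains the constant array $1/h$. It is defined by $s+q(h-1)$ equations, so a vertex has at most that many positive entries. At a vertex, therefore, all but at most $q(h-1)$ elements $i$ have $x_{il}=1$ for some $l$. Take $\cJ$ to be the largest of the $h$ sets $\{i:x_{il}=1\}$.
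\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}
\emph{The inequality.} Since $\cA$ is closed under supersets, $\tilde d(\cU)>0$ if and only if $\cI\setminus\cU\notin\cA$. That is,
\begin{equation}\label{eq:positive}
 \tilde d(\cU)>0\quad\Longleftrightarrow\quad d(\cR)>|\cR\setminus\cU|\text{ for some }\cR\in\cF(d).
\end{equation}
We prove $\check d_q(\cT)\ge\tilde d(\cT)/h$ for all $\cT\subseteq\cS$ by induction on $|\cT|$. This is trivial if $\tilde d(\cT)=0$. Otherwise, let $\cC$ be a minimal subset of $\cT$ with $\tilde d(\cC)>0$, and take $\cR$ from \eqref{eq:positive} with $\cU=\cC$. Then $\check d_q(\cC)\ge\bar d(\cC)\ge1$.

We also have $|\cC|\le v+1$, by minimality. Under the first assumption of the theorem, every subset of $\cS$ with $v+1$ elements has positive $\tilde d$, by \eqref{eq:lipschitz}. Under the second, $\cR\cap\cC$ has a subset with $|\cR|-d(\cR)+1\le v+1$ elements, and this subset has positive $\tilde d$ by \eqref{eq:positive}.

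Partition $\cC$ into at most $q-1$ nonempty blocks $\cC_j$ of size at most $h$. Apply \eqref{eq:qcoherent} to $\check d_q$, with target $\cT$ and with the sets $\cC$ and $\cT\setminus\cC_j$. The resulting $\cJ$ meets $\cC$, and hence some block $\cC_j$. By the induction hypothesis and \eqref{eq:lipschitz},
\begin{equation*}
 \check d_q(\cT)\ge|\cJ\cap\cT|\ge1+\check d_q(\cT\setminus\cC_j)\ge1+\frac{\tilde d(\cT)-h}{h}=\frac{\tilde d(\cT)}{h}.
\end{equation*}
Since $\check d_q$ is integer-valued, \eqref{eq:worst} follows.

\emph{The case of equality.} Let $d(\cR)=\ind\{|\cR|=v+1\}$. Then $\cA$ consists of the sets that omit at most $v$ hypotheses, so $\tilde d(\cS)=(|\cS|-v)_+$ and both assumptions hold. The bound function $e(\cS)=\lceil(|\cS|-v)_+/h\rceil$ dominates $d$. It remains to show that $e$ is $q$-coherent, for then $\check d_q\le e$.

Fix $\cS,\cU_1,\dots,\cU_q$, and put $t=e(\cS)$ and $\cT_j=\cU_j\cap\cS$. We have $e(\cU_j)\le e(\cT_j)+|\cU_j\setminus\cS|$. It is therefore enough to find $\cJ\subseteq\cS$ with $|\cJ|\le t$ and $|\cJ\cap\cT_j|\ge e(\cT_j)$ for all $j$, because $\cJ\cup(\cI\setminus\cS)$ then satisfies \eqref{eq:qcoherent}. If $t=0$, take $\cJ=\varnothing$.

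If $t\ge1$, add dummy elements to $\cS$ to obtain a set $\cS^+$ with exactly $v+ht$ elements, and put $\cW_j=\cS^+\setminus\cT_j$. The definition of $h$ gives $v\ge(q-1)(h-1)$, so
\begin{equation*}
 |\cS^+|-q(h-1)\ge h(t-1)+1.
\end{equation*}
By Lemma~\ref{lem:split}, after discarding elements if necessary, there is a set $\cJ^+\subseteq\cS^+$ with exactly $t$ elements and $|\cJ^+\cap\cW_j|\le|\cW_j|/h$ for all $j$. Thus
\begin{equation*}
 |\cJ^+\cap\cT_j|\ge t-\frac{v+ht-|\cT_j|}{h}=\frac{|\cT_j|-v}{h}.
\end{equation*}
The left side is a nonnegative integer, so it is at least $e(\cT_j)$. Hence $\cJ=\cJ^+\cap\cS$ has the required properties.\qed

\end{document}
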